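# Matrix Multipliers in Convex Vector Optimization and Exact Conditions for Gap Functions of the Vector Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Altangerel, Boţ and Wanka derived gap functions for the Pareto vector variational inequality from conjugate duality under stability hypotheses. For finitely many convex constraints $g_j:\mathbb R^n\to\mathbb R$, we replace these hypotheses by necessary and sufficient conditions. Our tool is a dimension criterion for the existence of a matrix multiplier at an arbitrary efficient point of a convex problem. It leads to the weakest constraint qualification under which the Lagrange and Fenchel-Lagrange maps are gap functions for all operators with $p$ criteria. For analytic convex constraints, this qualification is a finite test at each feasible point. It is then the same for all $p\ge2$, and it does not follow from Slater's condition. For $C^\infty$ convex constraints it can change with $p$ up to $p=n$, but not beyond. The Fenchel map with matrix variables needs no hypothesis. For a convex ground set and $p\ge2$, the Fenchel map with vector variables is a gap function for all operators exactly when all cones of feasible directions are polyhedral.

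**Key words:** conjugate duality, matrix multiplier, constraint qualification, vector variational inequality, gap function

**AMS subject classification:** 49N15, 58E35, 90C25, 90C29

## 1 Introduction

In the conjugate duality of Tanino and Sawaragi (see [14] and [15]), the dual variables of a Pareto problem are matrices. Altangerel, Boţ and Wanka [1] used this theory to construct Fenchel, Lagrange and Fenchel-Lagrange gap functions for the vector variational inequality. Their Theorems 5.1 and 5.2 assume that an associated problem with linear objective is stable at every feasible point. For the Lagrange and Fenchel-Lagrange perturbations, [1] has no applicable criterion for this assumption, because its criteria require strict convexity of the objective.

The difficulty comes from solutions which are not properly efficient. At a properly efficient solution of a convex problem, Slater's condition provides a multiplier matrix (cf. [14]). General efficient solutions have been treated by changing the form of the optimality conditions. Ben-Israel, Ben-Tal and Charnes [2] use systems of linear programs, and Martínez-Legaz [10] uses the lexicographic order. Che, Kim, Kojima and Ryan [4] use successive scalarizations. García-Castaño and Melguizo Padial [6], [7] replace linear multipliers by convex processes.

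Here we keep the dual problems of [1] and determine exactly when they work for convex constraints. We borrow lexicographic separation from [10], and the repeated passage to exposed faces from the facial reduction of Borwein and Wolkowicz [3] (see also [4]). To our knowledge, the dimension criterion and the resulting constraint qualifications for $p\ge2$ are new. For $p=1$ they reduce to classical conditions (cf. [8] and [16]).

Section 2 collects facts on exposed faces. In Section 3 we characterize the existence of a multiplier, first for one convex problem and then for all linear objectives at once. Section 4 evaluates the second characterization for faithfully convex, smooth and nonnegative constraints. The main result, Theorem 5.1, is proved in Section 5. There we also show that Theorem 5.3 of [1] fails as stated, and we give an exact replacement for convex ground sets.

## 2 Mathematical preliminaries

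We write $\xi\le\eta$ for the componentwise order, and $\xi\lneq\eta$ if in addition $\xi\neq\eta$. The sets of minimal and maximal points of $Y$ in this order are $\operatorname{Min}Y$ and $\operatorname{Max}Y$. The unit vectors are $e_i$, the vector of ones is $\mathbf 1$, and ri denotes the relative interior. Standard facts of convex analysis are taken from [12].

For a convex set $Y\subseteq\mathbb R^N$ with $0\in Y$, put
$$Y^*=\{\varphi\mid \varphi^Ty\ge0\ \ \forall y\in Y\},\qquad \sigma(Y)=\{y\in Y\mid \varphi^Ty=0\ \ \forall\varphi\in Y^*\}.$$
Thus $\sigma(Y)$ is the smallest exposed face of $Y$ containing $0$, where $Y$ counts as an exposed face of itself. The operation $\sigma$ preserves inclusions. If $\varphi\in\operatorname{ri}Y^*$ and $\psi\in Y^*$, then $\varphi-\varepsilon\psi\in Y^*$ for small $\varepsilon>0$. Hence
$$\sigma(Y)=Y\cap\varphi^\perp\qquad\forall\varphi\in\operatorname{ri}Y^*.\tag{2.1}$$
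By the supporting hyperplane theorem, $\sigma(Y)\ne Y$ whenever $0\notin\operatorname{ri}Y$.

**Definition 2.1** *A sequence $\varphi_1,\dots,\varphi_r$ is a chain on $Y$ if each $\varphi_k$ is nonnegative on $Y\cap\varphi_1^\perp\cap\dots\cap\varphi_{k-1}^\perp$. Equivalently, $(\varphi_1^Ty,\dots,\varphi_r^Ty)$ is lexicographically nonnegative for every $y\in Y$.*

A chain on $Y$ is also a chain on every subset of $Y$. Let $C\neq\{0\}$ be a pointed convex cone in $\mathbb R^p$ containing $0$. The next lemma is a form of lexicographic separation (cf. [4] and [10]).

**Lemma 2.1** *Let $Z\subseteq\mathbb R^p$ be convex, with $Z+C\subseteq Z$ and $Z\cap(-C)=\{0\}$. Put $Z_0=Z$ and $Z_k=\sigma(Z_{k-1})$.*

*(i) If $Z_{k-1}\cap C\ne\{0\}$, then $\dim Z_{k-1}^*\ge k$.*

*(ii) There is a chain of at most $p$ linearly independent vectors on $Z$ whose values are lexicographically positive on $C\setminus\{0\}$.*

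**Proof:** Choose $\mu_j\in\operatorname{ri}Z_{j-1}^*$ for $j\ge1$. By (2.1), $Z_j=Z_{j-1}\cap\mu_j^\perp$, so these vectors form a chain.

(i) Let $0\ne c\in Z_{k-1}\cap C$ and $j\le k$. The set $Z_{j-1}$ contains $c$ but no negative multiple of $c$, so $0\notin\operatorname{ri}Z_{j-1}$. Therefore $\mu_j$ does not vanish on $Z_{j-1}$, whereas $\mu_1,\dots,\mu_{j-1}$ do. Thus $\mu_1,\dots,\mu_k$ are linearly independent. All of them belong to $Z_{k-1}^*$.

(ii) By (i), there is a least $r\le p$ with $Z_r\cap C=\{0\}$. The vectors $\mu_1,\dots,\mu_r$ are independent by the preceding argument. Since $C\subseteq Z$, they have the required property. □

## 3 Matrix multipliers for the constrained vector optimization problem

**A single problem.** Let $E\subseteq\mathbb R^m\times\mathbb R^p$ be convex, with $0\in E$ and $E+(\{0\}\times C)\subseteq E$. We call $\Lambda\in\mathbb R^{p\times m}$ a *multiplier* for $E$ if
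$$z+\Lambda u\notin -C\setminus\{0\}\qquad\forall(u,z)\in E.$$
The model is a feasible point $\bar x$ of the convex problem of minimizing $f(y)$ subject to $y\in X$ and $g(y)\le0$, with
$$E=\{(u,z)\mid \exists y\in X:\ g(y)\le u,\ z\in f(y)-f(\bar x)+C\}.$$
For $C=\mathbb R^p_+$, the matrix $\Lambda$ is a multiplier exactly when $f(\bar x)\in-\Phi_1^*(0,-\Lambda)$ in the notation of [1]. This is the strong duality relation in [1, Proposition 3.5].

Define
$$E_0=E,\qquad E_k=\sigma(E_{k-1}),\qquad \delta_k=\dim\{\mu\in\mathbb R^p\mid\exists\lambda:\ (\lambda,\mu)\in E_{k-1}^*\}.$$

**Theorem 3.1** *The set $E$ has a multiplier if and only if, for $k=1,\dots,p+1$,*
$$E_{k-1}\cap(\{0\}\times C)\ne\{0\}\quad\Longrightarrow\quad \delta_k\ge k.\tag{3.1}$$

**Proof:** Let $\Lambda$ be a multiplier, and put $\pi(u,z)=z+\Lambda u$. Lemma 2.1 applies to $Z=\pi(E)$. If $\pi(E_j)\subseteq Z_j$, then
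$$(\Lambda^T\mu,\mu)\in E_j^*\qquad\forall\mu\in Z_j^*.\tag{3.2}$$
These functionals vanish on $E_{j+1}$, so $\pi(E_{j+1})\subseteq Z_{j+1}$. By induction, both the inclusion and (3.2) hold for all $j$. If $(0,c)\in E_{k-1}$ with $0\neq c\in C$, then $c\in Z_{k-1}$. Now (3.2) and Lemma 2.1(i) give $\delta_k\ge k$.

Conversely, assume (3.1). Since $\delta_{p+1}\le p$, there is a least $r\le p$ with $E_r\cap(\{0\}\times C)=\{0\}$. For $k\le r$ we have $\delta_k\ge k$. As $\operatorname{ri}E_{k-1}^*$ is dense in $E_{k-1}^*$, we can successively choose
$$\varphi_k=(\lambda_k,\mu_k)\in\operatorname{ri}E_{k-1}^*,\qquad \mu_k\notin\operatorname{span}\{\mu_1,\dots,\mu_{k-1}\}.$$
By (2.1), the $\varphi_k$ form a chain on $E$ whose common zero set in $E$ is $E_r$. Since the $\mu_k$ are independent, there is a matrix $\Lambda$ with $\Lambda^T\mu_k=\lambda_k$ for $k\le r$.

Suppose that $(u,z)\in E$ and $z+\Lambda u=-c$ with $c\in C$. The points $(u,z)$ and $(u,z+2c)$ belong to $E$, and $\varphi_k$ takes the values $-\mu_k^Tc$ and $\mu_k^Tc$ at them. A vector and its negative are both lexicographically nonnegative only if the vector is zero. Thus $\mu_k^Tc=0$ for all $k\le r$. It follows that $(0,c)\in E_r$, whence $c=0$. □

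For $p=1$, condition (3.1) asks for a nonvertical supporting hyperplane. The conditions with $k\ge2$ are the additional obstruction in the vector case.

**All linear objectives.** From now on $C=\mathbb R^p_+$, unless stated otherwise. Let $G\subseteq\mathbb R^n\times\mathbb R^m$ be convex with $0\in G$. For $A\in\mathbb R^{p\times n}$, put
$$S(G)=\{h\mid(h,0)\in G\},\qquad E(G,A)=\{(u,z)\mid\exists h:\ (h,u)\in G,\ Ah\le z\}.$$
Then $\Lambda$ is a multiplier for $E(G,A)$ exactly when $0\in\operatorname{Min}\{Ah+\Lambda u\mid(h,u)\in G\}$.

A *lift* of $a\in\mathbb R^n$ on $G$ is a vector $(a,\lambda)\in G^*$. If $a$ has a lift, let $G[a]$ be the set of points of $G$ at which all lifts of $a$ vanish. As in (2.1), $G[a]=G\cap\varphi^\perp$ for each $\varphi$ in the relative interior of the convex set of lifts. Moreover, $S(G[a])=S(G)\cap a^\perp$.

**Definition 3.1** *The set $G$ is $1$-regular if every $a\in S(G)^*$ has a lift. It is $(p+1)$-regular if it is $1$-regular and $G[a]$ is $p$-regular for every $a\in S(G)^*$.*

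We say that a chain $a_1,\dots,a_k$ on $S(G)$ *lifts on $G$* if there is a chain of the form $(a_1,\lambda_1),\dots,(a_k,\lambda_k)$ on $G$.

**Lemma 3.1**

*(i) A chain $a_1,\dots,a_k$ lifts on $G$ if and only if $a_1$ has a lift and $a_2,\dots,a_k$ lifts on $G[a_1]$.*

*(ii) $G$ is $p$-regular if and only if all chains of length at most $p$ on $S(G)$ lift.*

*(iii) If $G$ is $n$-regular, then it is $p$-regular for every $p$.*

*(iv) If $0\in\operatorname{ri}\{u\mid\exists h:\ (h,u)\in G\}$, then $G$ is $1$-regular.*

**Proof:** (i) We have $G[a_1]\subseteq G\cap\varphi^\perp$ for every lift $\varphi$ of $a_1$, with equality for at least one lift.

(ii) This follows from (i) by induction.

(iii) Delete every member of a chain which is a linear combination of its predecessors. The remaining chain has length at most $n$, so it lifts. Reinsert each deleted member, using the corresponding combination of the lifted predecessors. This combination vanishes wherever those predecessors do, so we again obtain a chain.

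(iv) Let $a\in S(G)^*$. The convex function $v(u)=\inf\{a^Th\mid(h,u)\in G\}$ satisfies $v(0)=0$ and $0\in\operatorname{ri}\operatorname{dom}v$. Hence it is proper and has a subgradient $-\lambda$ at $0$. Then $(a,\lambda)$ is a lift. □

**Theorem 3.2** *The set $G$ is $p$-regular if and only if $E(G,A)$ has a multiplier for every $A\in\mathbb R^{p\times n}$ with $0\in\operatorname{Min}A(S(G))$.*

**Proof:** Let $G$ be $p$-regular and $0\in\operatorname{Min}A(S(G))$. Apply Lemma 2.1(ii) to $A(S(G))+\mathbb R^p_+$, obtaining $\mu_1,\dots,\mu_r$. The vectors $A^T\mu_k$ form a chain on $S(G)$, which lifts to a chain $(A^T\mu_k,\lambda_k)$ on $G$. Choose $\Lambda$ with $\Lambda^T\mu_k=\lambda_k$ for all $k$. Then $\big(\mu_k^T(Ah+\Lambda u)\big)_{k\le r}$ is lexicographically nonnegative on $G$. This excludes $Ah+\Lambda u\lneq0$.

Now suppose that $G$ is not $p$-regular. Let $a_1,\dots,a_k$, with $k\le p$, be a shortest chain which does not lift. By Lemma 3.1(i), the sets
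$$G_0=G,\qquad G_j=G_{j-1}[a_j]\quad(1\le j<k)$$
are defined, and $a_k$ has no lift on $G_{k-1}$. Put $S_j=S(G_j)$. For $1\le j<k$, fix a lift $\varphi_j$ of $a_j$ on $G_{j-1}$ with $G_j=G_{j-1}\cap\varphi_j^\perp$.

We first show that, for $0\le j<k$ and $\nu_i\ge0$,
$$\sum_{i=j+1}^k\nu_ia_i\in S_j^*\quad\Longrightarrow\quad\nu_i=0\ \text{ for all } i\ge j+2.\tag{3.3}$$
Otherwise, let $l\ge j+2$ be the last index with $\nu_l>0$, and put $t=\nu_{l-1}/\nu_l$. Restriction to $S_{l-2}$ gives $a_l+ta_{l-1}\in S_{l-2}^*$. Since also $a_{l-1}\in S_{l-2}^*$, the vector $b=a_l+(t+1)a_{l-1}$ is nonnegative on $S_{l-2}$. It vanishes there exactly where both $a_{l-1}$ and $a_l$ vanish. Hence
$$a_1,\dots,a_{l-2},\ b,\ a_{l+1},\dots,a_k$$
is a chain of length $k-1$, and so it lifts. By Lemma 3.1(i), its tail $b,a_{l+1},\dots,a_k$ lifts to a chain $\psi,\psi_{l+1},\dots,\psi_k$ on $G_{l-2}$. As $\varphi_{l-1}$ vanishes on $G_{l-1}\subseteq G_{l-2}$, the sequence
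$$\psi-(t+1)\varphi_{l-1},\ \psi_{l+1},\dots,\psi_k$$
is a chain on $G_{l-1}$. It lifts $a_l,\dots,a_k$, so the original chain lifts. This contradiction proves (3.3).

Let $A$ have the $p$ rows $a_1^T,\dots,a_{k-1}^T,a_k^T,\dots,a_k^T$. Since $Ah$ is lexicographically nonnegative on $S(G)$, we have $0\in\operatorname{Min}A(S(G))$. We show that $E=E(G,A)$ violates (3.1). For $0\le j<k$, put
$$H_j=\{(u,Ah+c)\mid(h,u)\in G_j,\ c\in\mathbb R^p_+,\ c_1=\dots=c_j=0\}.$$
Let $(\lambda,\mu)\in H_j^*$. Then $\mu_i\ge0$ for $i>j$, and
$$\chi:=(A^T\mu,\lambda)-\sum_{i\le j}\mu_i\varphi_i\in G_j^*,$$
because the subtracted terms vanish on $G_j$. The first component of $\chi$ is $\sum_{i=j+1}^k\nu_ia_i$, where $\nu_i=\mu_i$ for $i<k$ and $\nu_k=\mu_k+\dots+\mu_p$. In particular, this component belongs to $S_j^*$.

If $j\le k-2$, then (3.3) gives $\mu_i=0$ for $i\ge j+2$. Thus $(\chi+\varphi_{j+1})/(1+\mu_{j+1})$ is a lift of $a_{j+1}$ on $G_j$, and so $\chi$ vanishes on $G_{j+1}$. Consequently $(\lambda,\mu)$ vanishes on $H_{j+1}$. We have shown that $H_{j+1}\subseteq\sigma(H_j)$. Since $H_0=E$, it follows that $H_{k-1}\subseteq E_{k-1}$.

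If $j=k-1$, then $\nu_k=0$, for otherwise $\chi/\nu_k$ would be a lift of $a_k$ on $G_{k-1}$. Hence $\mu_k=\dots=\mu_p=0$. As $E_{k-1}^*\subseteq H_{k-1}^*$, we obtain $\delta_k\le k-1$. On the other hand, $(0,e_k)\in H_{k-1}\subseteq E_{k-1}$. By Theorem 3.1, $E$ has no multiplier. □

## 4 Special cases

Let $g:\mathbb R^n\to\mathbb R^m$ have convex components, and let $K=\{y\mid g(y)\le0\}$ be nonempty. For $x\in K$, put
$$G_x=\{(h,u)\mid g(x+h)\le u\},$$
so that $S(G_x)=K-x$.

**Definition 4.1** *The system $g$ satisfies $(R_p)$ if $G_x$ is $p$-regular for every $x\in K$.*

Condition $(R_1)$ is the basic constraint qualification of scalar convex programming (cf. [8]). By Lemma 3.1(iv), it follows from Slater's condition.

**Faithfully convex constraints.** Following Rockafellar [13], a convex function is *faithfully convex* if it is affine on a line whenever it is affine on a nondegenerate segment of that line. Analytic convex functions and strictly convex functions have this property.

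Assume that each $g_j$ is differentiable and faithfully convex. Fix $x\in K$, and put
$$I=\{j\mid g_j(x)=0\},\qquad b_j=\nabla g_j(x),\qquad W_j=\{h\mid g_j(x+h)=g_j(x)+b_j^Th\}.$$
The set $W_j$ is convex and, by faithful convexity, a union of lines through $0$. It is therefore a subspace. For a quadratic function it is the kernel of the Hessian.

For $J\subseteq I$, let $W_J=\bigcap_{j\in J}W_j$, with $W_\emptyset=\mathbb R^n$, and let
$$P_J=\{h\in W_J\mid b_j^Th=0\ (j\in J),\ \ b_j^Th\le0\ (j\in I)\}.$$
For $d\in P_\emptyset$, put $J(d)=\{j\in I\mid b_j^Td=0\}$. We consider the condition
$$(Q_J)\qquad\qquad P_J\subseteq b_j^\perp\ \Longrightarrow\ P_J\subseteq W_j\qquad\forall j\in I.$$
It involves only polyhedral cones and subspaces, and there are finitely many sets $J$.

**Theorem 4.1** *Let the $g_j$ be differentiable and faithfully convex, and let $x\in K$.*

*(i) $G_x$ is $1$-regular if and only if $(Q_\emptyset)$ holds.*

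*(ii) For $p\ge2$, $G_x$ is $p$-regular if and only if $(Q_\emptyset)$ holds and $(Q_{J(d)})$ holds for all $d\in P_\emptyset$.*

Part (i) is known in substance (cf. [16]).

**Proof:** For $J\subseteq I$, put
$$G^J=\{(h,u)\in G_x\mid h\in W_J,\ u_j=b_j^Th\ (j\in J)\}.$$
In particular, $G^\emptyset=G_x$.

*Step 1.* A vector $(a,\lambda)$ belongs to $(G^J)^*$ if and only if
$$\lambda_j=0\ (j\notin I),\qquad\lambda_j\ge0\ (j\in I\setminus J),\qquad a+\sum_{j\in I}\lambda_jb_j\in W_J^\perp.\tag{4.1}$$
For necessity, note that $(0,te_j)\in G^J$ for $j\notin J$ and $t\ge g_j(x)$. This gives the first two conditions. The third holds because $h\mapsto a^Th+\sum_{j\in I}\lambda_jg_j(x+h)$ attains its minimum on $W_J$ at $0$.

Conversely, (4.1) implies that on $G^J$
$$a^Th+\lambda^Tu=\sum_{j\in I\setminus J}\lambda_j(u_j-b_j^Th)\ge0,$$
since $u_j\ge g_j(x+h)\ge b_j^Th$ for $j\in I$. The case of equality gives
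$$G^J\cap(a,\lambda)^\perp=G^{J\cup\operatorname{supp}\lambda}.\tag{4.2}$$
By (4.1) and Farkas' lemma, $a$ has a lift on $G^J$ exactly when $a\in P_J^*$.

*Step 2.* The set $G^J$ is $1$-regular if and only if $(Q_J)$ holds. Indeed, put $S^J=S(G^J)=P_J\cap(K-x)$. By Step 1, $1$-regularity means that $P_J=\operatorname{cl}\operatorname{cone}S^J$.

Assume this equality, and let $j\in I$ satisfy $P_J\subseteq b_j^\perp$. For $h\in S^J$ we have $0\ge g_j(x+h)\ge b_j^Th=0$, so $h\in W_j$. Hence $P_J\subseteq W_j$.

Conversely, assume $(Q_J)$ and let $h\in\operatorname{ri}P_J$. For each $j\in I$, either $b_j^Th<0$ or $h\in b_j^\perp\cap W_j$. Thus $x+th\in K$ for small $t>0$, and the equality follows.

*Step 3.* For $a\in P_J^*$ we have
$$G^J[a]=G^{J(d)}\qquad\forall d\in\operatorname{ri}(P_J\cap a^\perp).\tag{4.3}$$
This is the strict complementarity argument of linear programming. Clearly $J\subseteq J(d)$. For any lift $(a,\lambda)$, condition (4.1) gives $\sum_{j\in I\setminus J}\lambda_jb_j^Td=0$. Hence $\operatorname{supp}\lambda\subseteq J(d)$.

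Now let $j\in J(d)\setminus J$. Then $b_j$ vanishes on $P_J\cap a^\perp$. By polyhedrality, the dual of this cone is $P_J^*+\mathbb Ra$. So $b_j+ta\in P_J^*$ for some $t$, and we may take $t>0$ because $a\in P_J^*$. Add $(-b_j,e_j)\in(G^J)^*$ to a lift of $b_j+ta$ and divide by $t$. The result is a lift of $a$ with $\lambda_j>0$. Now (4.3) follows from (4.2).

*Step 4.* Assertion (i) is Step 2 with $J=\emptyset$. Suppose the conditions in (ii) hold. The family consisting of $G^\emptyset$ and all $G^{J(d)}$ has only $1$-regular members by Step 2. It is closed under $G\mapsto G[a]$ by Step 3. Hence its members are $p$-regular for every $p$.

Conversely, let $G_x$ be $2$-regular. Then $(Q_\emptyset)$ holds. Given $d\in P_\emptyset$, put $a=-\sum_{j\in J(d)}b_j$. Then $a\in P_\emptyset^*$ and $d\in\operatorname{ri}(P_\emptyset\cap a^\perp)$. Thus $G^{J(d)}=G_x[a]$ is $1$-regular, which gives $(Q_{J(d)})$. □

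**Corollary 4.1** *Let the $g_j$ be differentiable and faithfully convex, and let some $y\in K$ satisfy all nonaffine constraints strictly. Suppose that at most one constraint is nonaffine, or that all nonaffine constraints are strictly convex. Then $(R_p)$ holds for every $p$.*

**Proof:** Fix $x\in K$. Affine constraints have $W_j=\mathbb R^n$, and all nonaffine constraints have the same $W_j$. We have $y-x\in P_\emptyset$, and $b_j^T(y-x)<0$ for nonaffine $j\in I$. This proves $(Q_\emptyset)$.

Let $J=J(d)$. If $J$ contains a nonaffine index, then $P_J\subseteq W_j$ for all $j$. Otherwise $d\in P_J$, so $P_J\subseteq b_j^\perp$ forces $j\in J$. In both cases $(Q_J)$ holds. □

**Example 4.1** On $\mathbb R^3$, let
$$g_1(y)=y_3^2-y_1,\qquad g_2(y)=y_2^2-y_3.$$
Slater's condition holds, and the two gradients are linearly independent everywhere. At $x=0$ we have $b_1=-e_1$, $b_2=-e_3$ and $J(e_3)=\{1\}$. The cone $P_{\{1\}}=\mathbb Re_2$ lies in $b_2^\perp$, but not in $W_2=e_2^\perp$. Hence $(R_1)$ holds and $(R_2)$ fails. This remains true after adding the constraint $\|y\|^2-1\le0$, which makes $K$ compact.

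**Smooth constraints.** By Theorem 4.1, $(R_2)$ implies every $(R_p)$ for analytic convex constraints. For general convex constraints, $(R_n)$ does so by Lemma 3.1(iii). The latter bound is sharp even for smooth functions.

**Theorem 4.2** *For every $n\ge2$ there is a convex $C^\infty$ function $g:\mathbb R^n\to\mathbb R$ which satisfies Slater's condition and $(R_{n-1})$, but not $(R_n)$.*

**Proof:** Fix $\omega\in C^\infty(\mathbb R)$ with $\omega=0$ on $(-\infty,0]$ and $\omega''>0$ on $(0,\infty)$. For a nonempty compact convex set $D\subseteq\mathbb R^k$, put
$$\theta_D(y)=\sum_{i\ge1}2^{-i}\,\omega\Big(v_i^Ty-\max_{w\in D}v_i^Tw\Big),$$
where $(v_i)$ is dense in the unit sphere. The series and all its derivatives converge locally uniformly. Thus $\theta_D$ is a nonnegative convex $C^\infty$ function with zero set $D$, and its sublevel sets are bounded.

For $y\notin D$, the vectors $v_i$ giving positive terms span $\mathbb R^k$, so the Hessian at $y$ is positive definite. Consequently, every nondegenerate segment on which $\theta_D$ is affine lies in $D$.

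Define
$$D_2=\{y\in\mathbb R^2\mid(y_1-1)^2+y_2^2\le1\},\qquad D_{k+1}=\{(y,t)\mid\theta_{D_k}(y)+t^2-t\le0\},$$
$$g(y)=\theta_{D_n}(y)-y_1.$$
Each $D_k$ is a compact convex body containing $0$ and $e_1$. In particular, $g(0)=0$ and $g(e_1)=-1$. For $k\ge3$, the coordinate $y_1$ takes both signs on $D_k$, because $(-\varepsilon,0,\frac12)\in D_3$ for small $\varepsilon>0$.

On a nondegenerate segment in the boundary of $D_{k+1}$, both $\theta_{D_k}(y)$ and $t^2$ are affine. Such a segment therefore lies in $D_k\times\{0\}$ or $D_k\times\{1\}$. At points of these two sets, the defining function has gradient $(0,-1)$ or $(0,1)$, so the supporting hyperplane is unique. Hence these two sets are the only proper exposed faces of $D_{k+1}$ with more than one point.

Write $\Gamma(D)=\{(y,-y_1)\mid y\in D\}$. Since $g$ is finite, a proper exposed face of $\operatorname{epi}g$ is the graph of $g$ over a set on which $g$ is affine and $\nabla g$ is constant. If it has more than one point, it is therefore $\Gamma(D_n)$.

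Let $x\in K$, so that $G_x=\operatorname{epi}g-(x,0)$. Each operation $G\mapsto G[a]$ passes to an exposed face. After at most $n-2$ such operations, we obtain $G_x$, or $\{0\}$, or a set
$$\Gamma(D_k\times\{\epsilon\})-(x,0),\qquad k\ge3,\quad\epsilon\in\{0,1\}^{n-k}.$$
In the first and third cases $u$ takes both signs. By Lemma 3.1(iv), all these sets are $1$-regular. This proves $(R_{n-1})$.

Now take $x=0$, and identify $D_k$ with $D_k\times\{0\}\subseteq\mathbb R^n$. The sequence $e_1,e_n,e_{n-1},\dots,e_2$ is a chain on $K$, by the following facts:

- $y_1\ge0$ on $K$, and $K\cap e_1^\perp=D_n\cap e_1^\perp$;
- for $k\ge3$, $y_k\ge0$ on $D_k$, with zero set $D_{k-1}$;
- $D_2\cap e_1^\perp=\{0\}$.

Since $\nabla g(0)=-e_1$, the only lift of $e_1$ is $(e_1,1)$, and it exposes $\Gamma(D_n)$. On $\Gamma(D_k)$, the functional $(e_k,\lambda)$ equals $y_k-\lambda y_1$. For $k\ge3$, uniqueness of the supporting hyperplane at $0$ forces $\lambda=0$, and the next face is $\Gamma(D_{k-1})$. Finally, no function $y_2-\lambda y_1$ is nonnegative on $D_2$. This chain of length $n$ therefore does not lift. □

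**Nonnegative constraints.** The classical device of exact penalization removes the obstruction by changing the description of $K$.

**Proposition 4.1** *If $g$ satisfies $(R_1)$, then $g^+=(\max\{g_j,0\})_j$ satisfies $(R_p)$ for every $p$. For any nonempty closed convex set $K$, the function $\operatorname{dist}(\cdot,K)$ satisfies $(R_p)$ for every $p$.*

**Proof:** Let $G_x^+$ be the set associated with $g^+$. It is contained in $G_x$, and $S(G_x^+)=S(G_x)$, so it is $1$-regular. Adding $(0,\mathbf 1)$ to a lift gives another lift. Hence $G_x^+[a]\subseteq\mathbb R^n\times\{0\}$, and on such a set every chain lifts with all $\lambda_i=0$.

The distance function equals its positive part. It satisfies $(R_1)$ because $(a,\|a\|)$ is a lift of each $a\in(K-x)^*$. □

## 5 Applications to the vector variational inequality

### 5.1 Gap functions with matrix variables

Given $F:\mathbb R^n\to\mathbb R^{n\times p}$ and $K\subseteq\mathbb R^n$, the problem is
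$$(VVI)\qquad\text{find }x\in K\text{ with }\ 0\in\operatorname{Min}\{F(x)^T(y-x)\mid y\in K\}.$$

**Definition 5.1** (cf. [1] and [5]) *A map $\gamma:K\rightrightarrows\mathbb R^p$ is a gap function for $(VVI)$ if its zeros, that is, the points with $0\in\gamma(x)$, are exactly the solutions, and no set $\gamma(x)$ contains a vector $\xi\lneq0$.*

With $A=F(x)^T$, the three maps of [1] are
$$\begin{aligned}
\gamma_F(x)&=\bigcup_{T}\operatorname{Max}\{(T-A)v+Ax-Ty\mid v\in\mathbb R^n,\ y\in K\},\\
\gamma_L(x)&=\bigcup_{\Lambda}\operatorname{Max}\{\Lambda u-A(y-x)\mid g(y)\le u\},\\
\gamma_{FL}(x)&=\bigcup_{T,\Lambda}\operatorname{Max}\{(T-A)v+Ax-Ty+\Lambda u\mid v\in\mathbb R^n,\ g(y)\le u\}.
\end{aligned}$$
Here $T\in\mathbb R^{p\times n}$ and $\Lambda\in\mathbb R^{p\times m}$. In the last two formulas, $K=\{y\mid g(y)\le0\}$.

**Proposition 5.1** *For arbitrary $F$ and $K$, the map $\gamma_F$ is a gap function. For arbitrary $F$ and $g$, the maps $\gamma_L$ and $\gamma_{FL}$ have the same zeros, all these zeros solve $(VVI)$, and neither map has a value $\xi\lneq0$.*

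**Proof:** Taking $v=y\in K$ and $u=0$ shows that each set being maximized contains $A(x-K)$, and in particular $0$. Hence none of its maximal points satisfies $\xi\lneq0$. If $0$ is maximal in such a set, then $x$ is a solution.

For $T=A$, the first set equals $A(x-K)$. So every solution is a zero of $\gamma_F$. For fixed $\Lambda$, the third set contains the second, and the two coincide when $T=A$. Thus $\gamma_L$ and $\gamma_{FL}$ have the same zeros. □

The stability hypothesis of [1, Theorem 5.1] can therefore be dropped. For the other two maps we have our main result.

**Theorem 5.1** *Let $g:\mathbb R^n\to\mathbb R^m$ have convex components, let $K=\{y\mid g(y)\le0\}\neq\emptyset$, and let $\gamma$ be $\gamma_L$ or $\gamma_{FL}$.*

*(i) For a given $F$, the map $\gamma$ is a gap function if and only if $E(G_x,F(x)^T)$ satisfies (3.1) at every solution $x$ of $(VVI)$.*

*(ii) The map $\gamma$ is a gap function for every $F:\mathbb R^n\to\mathbb R^{n\times p}$ if and only if $g$ satisfies $(R_p)$. It is enough to test constant operators $F$.*

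*(iii) Let the $g_j$ be differentiable and faithfully convex, and let $p\ge2$. Then the property in (ii) holds if and only if $(Q_\emptyset)$ and all $(Q_{J(d)})$ hold at every $x\in K$. In particular, its validity for two criteria implies its validity for any number of criteria.*

*(iv) For general convex $g$, the validity of this property for $n$ criteria implies its validity for any number of criteria. For $n\ge2$, the number $n$ cannot be replaced by $n-1$, even for a single $C^\infty$ constraint satisfying Slater's condition.*

**Proof:** By definition, $0\in\gamma_L(x)$ exactly when there is a matrix $\Lambda$ for which $-\Lambda$ is a multiplier for $E(G_x,F(x)^T)$. By Proposition 5.1, $\gamma$ is therefore a gap function exactly when such a multiplier exists at every solution. Assertion (i) follows from Theorem 3.1.

Sufficiency in (ii) follows from Theorem 3.2. For necessity, let $x\in K$ and $0\in\operatorname{Min}A(K-x)$. Then $x$ solves $(VVI)$ for the constant operator $F=A^T$, so $E(G_x,A)$ has a multiplier. By Theorem 3.2, $G_x$ is $p$-regular.

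Assertion (iii) follows from (ii) and Theorem 4.1. Assertion (iv) follows from (ii), Lemma 3.1(iii) and Theorem 4.2. □

**Remark 5.1** Since the condition in (i) is necessary, no hypothesis for convex $g$ can be weaker. In particular, (i) covers the convex case of [1, Theorem 5.2].

Example 4.1 shows that a hypothesis is really needed. With two convex quadratic constraints, Slater's condition and linearly independent gradients, both maps miss a solution for some constant operator with two criteria.

On the other hand, both maps are gap functions for all $F$ and $p$ under the assumptions of Corollary 4.1. By Proposition 4.1, this is also true for any convex system satisfying Slater's condition once $g$ is replaced by $g^+$. It is true for any nonempty closed convex $K$ described by its distance function.

### 5.2 The Fenchel gap function with vector variables

The remaining map of [1] can be written as
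$$\widetilde\gamma_F(x)=\bigcup_t\Big\{F(x)^T(x-y)+\big(t^Ty-\min_{w\in K}t^Tw\big)\mathbf 1\ \Big|\ y\in\mathbb R^n\Big\}.$$
The union is over those $t=F(x)\mu$, with $\mu\in\operatorname{int}\mathbb R^p_+$ and $\mathbf 1^T\mu=1$, for which the minimum exists.

Every $\xi$ in the set indexed by $t=F(x)\mu$ satisfies
$$\mu^T\xi=t^Tx-\min_{w\in K}t^Tw\ge0.$$
Hence $\xi\lneq0$ never occurs. The same identity, together with the choice $y=x$, shows that
$$0\in\widetilde\gamma_F(x)\iff\exists\mu\in\operatorname{int}\mathbb R^p_+:\ F(x)\mu\in(K-x)^*.\tag{5.1}$$
In particular, every zero solves $(VVI)$.

**Example 5.1** Let $K$ be the closed unit disc, and let $F$ be the $2\times2$ identity matrix. By compactness, every point of $K$ is dominated by a minimal point. This is the external stability assumed in [1, Theorem 5.3].

The point $x=(-1,0)^T$ solves $(VVI)$. However, $(K-x)^*=\mathbb R_+e_1$, so $0\notin\widetilde\gamma_F(x)$ by (5.1). Thus that theorem fails as stated. Its proof uses stability with respect to matrices, but the dual solution $T=F(x)^T$ obtained in this way need not have equal rows.

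For the exact statement we use Mirkil's theorem [11] (see also [9]): *a closed convex cone in $\mathbb R^n$ is polyhedral if its images under all linear maps into $\mathbb R^2$ are closed.*

**Theorem 5.2** *Let $K$ be nonempty and convex, and let $p\ge2$. Then $\widetilde\gamma_F$ is a gap function for every $F:\mathbb R^n\to\mathbb R^{n\times p}$ if and only if $\operatorname{cone}(K-x)$ is polyhedral for every $x\in K$.*

**Proof:** Fix $x\in K$, and put $D=\operatorname{cone}(K-x)$. Suppose that $D$ is polyhedral and that $x$ is a solution. The closed convex cone $F(x)^TD$ is disjoint from the compact set $-\operatorname{conv}\{e_1,\dots,e_p\}$. Strong separation gives a vector $\mu$ as in (5.1). This proves sufficiency.

Conversely, assume that $\widetilde\gamma_F$ is a gap function for every $F$. Suppose that $Y=B(D)$ is not closed for some $B\in\mathbb R^{2\times n}$. Take a point of $\operatorname{cl}Y\setminus Y$ and a supporting line at this point. After a linear change of coordinates in $\mathbb R^2$, we may assume that
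$$e_1\in Y^*,\qquad -e_2\in\operatorname{cl}Y\setminus Y.$$
Then $Y\cap(-\mathbb R^2_+)=\{0\}$. Let $F^T$ be the constant matrix whose first row is the first row of $B$ and whose other rows all equal the second row of $B$. The point $x$ is a solution. By (5.1), $Y^*$ contains a strictly positive vector, contrary to $-e_2\in\operatorname{cl}Y$. Hence all planar images of $D$ are closed.

By Mirkil's theorem, it remains to prove that $D$ is closed. Suppose that $v\in\operatorname{cl}D\setminus D$. Apply Lemma 2.1(ii) with $C=-\mathbb R_+v$ and $Z=D+C$. It gives a chain $a_1,\dots,a_k$ on $D$ whose value at $v$ is lexicographically negative. Choose such a chain with $k$ minimal. Since $v\in\operatorname{cl}D$, we have $a_1^Tv=0$ and $k\ge2$.

The closed cone $\{(a_1^Th,a_2^Th)\mid h\in D\}$ does not contain $(0,-1)$. By separation, $a_2+ta_1\in D^*$ for some $t\in\mathbb R$. As in the proof of (3.3),
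$$a_2+(t+1)a_1,\ a_3,\dots,a_k$$
is a chain on $D$. It is shorter and still lexicographically negative at $v$, which is a contradiction. □
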